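# ON DETERMINISTIC LINEAR PREPROCESSING FOR LARGE SYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether linear information about a matrix, collected before the right-hand side is known, reduces the number of matrix-vector multiplications needed to solve a linear system. We consider deterministic algorithms and their worst case over the $n\times n$ matrices $I-B$ with $B$ symmetric and $\|B\|\le\rho<1$. Fix $\rho$, the number of multiplications, and $\beta\in(0,1)$. We prove that after $n(n+1)/2-n^{1+\beta}$ adaptively chosen linear functionals, the minimal error is still asymptotically equal, as $n\to\infty$, to the error of the Chebyshev algorithm with no preprocessing. The exponent cannot be lowered to one, since after $n(n+1)/2-n$ functionals a single multiplication gives the exact solution.

## TABLE OF CONTENTS

1. Introduction
2. Basic Concepts
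3. A Basis for a Subspace of Matrices
4. Random Matrices from the Subspace
5. Adaptive Information
6. Optimality of the Chebyshev Algorithm
7. The Role of the Assumptions
8. Open Problems

## 1. INTRODUCTION

A large system $Ax=b$ is often solved in two phases. The first phase examines $A$ alone. It may read selected entries, build a coarse model, or multiply $A$ by test vectors, and it usually ends with a preconditioner. The second phase receives $b$ and iterates. We want to know how much of $A$ the first phase must see before the second can be shortened.

Traub and Woźniakowski [80] analyzed each phase separately. Let $F$ be their class $F_4$ of matrices $I-B$ with $B$ symmetric and $\|B\|\le\rho<1$. For the information $b,Ab,\dots,A^kb$, they proved that the Chebyshev algorithm is optimal as long as it needs at most $n$ steps (Theorem 7.3). Its error is $1/T_{k+1}(1/\rho)$, where $T_j$ is the Chebyshev polynomial of degree $j$. For linear functionals independent of $b$, and no multiplications, they proved that all $n(n+1)/2$ functionals are needed to improve on the trivial approximation $x=b$ (Theorem 10.1).

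These theorems leave open the possibility that the two kinds of information are much stronger together. One would expect that knowing 99 percent of the matrix improves the rate of convergence.

Our main result is that, for deterministic algorithms in the worst case, it does not. Let $d$ be $n(n+1)/2$ minus the number of functionals used in the first phase. Fix $\rho$ and $k\ge1$, and let $n\to\infty$. There is an absolute constant $c$ such that the minimal error after $k$ adaptive multiplications is

$$
\begin{cases}
(1-o(1))/T_{k+1}(1/\rho) & \text{if } d\ge n\exp\big(c\sqrt{\ln n\,\ln\ln n}\big),\\[2pt]
0 & \text{if } d\le n .
\end{cases}
$$

Thus preprocessing passes from useless to decisive while $d$ changes by a factor $n^{o(1)}$. We do not determine what happens inside this range.

The underlying estimate is not asymptotic. If $d\ge n^{1+\beta}$ for a fixed $\beta>0$, it permits the number of steps and the condition number to grow as a small power of $n$. In that range, for large $n$, preprocessing saves at most one step. The estimate holds for all the error criteria of Traub and Woźniakowski. It remains true if each multiplication is replaced by $n$ arbitrary linear functionals chosen simultaneously.

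We obtain these results from a theorem on structured matrices: the same lower bound holds when $B$ is known to lie in *any* given subspace of symmetric matrices of such a dimension $d$. The subspace need not be orthogonally invariant, so rotations and reflections are not available for the proof.

We comment on earlier work. Lower bounds for arbitrary adaptive multiplications are due to Nemirovsky and Yudin [83], Chou [87] and Nemirovsky [91]. Randomized algorithms were treated by Braverman et al. [20], Dereziński, Epperly and Meyer [26] and Shamir [26]. In these bounds the algorithm is not given a free supply of linear functionals of its own choice. Kacham and Woodruff [23] allow general functionals, up to $n^{2-\beta}$ in each round, and bound the number of rounds needed by randomized algorithms for low-rank recovery and related problems. We know of no earlier lower bound for iteration which holds after almost all of the matrix has been measured by arbitrary functionals.

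The closest geometric result known to us is due to Weaver [18]. He proved that a complex matrix space which contains $I$, is closed under adjoints, and has dimension at least $16m^8n$, compresses to the full matrix algebra on some $m$-dimensional subspace. We need further properties. The subspace must be nearly invariant, the whole matrix must have nearly the same norm as its compression, and both must survive adaptive measurements. The idea of disclosing a tridiagonal matrix one row at a time goes back to Nemirovsky and Yudin. Other borrowed tools are credited where they are used.

Section 2 defines the model. Section 3 constructs a special basis of a subspace of matrices, and Section 4 uses it to imitate a given small matrix inside the subspace. Section 5 does this against an adaptive algorithm. The main theorems are in Section 6. Section 7 shows why our assumptions are needed, and Section 8 lists some questions.

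## 2. BASIC CONCEPTS

Let $n\ge3$ and $0<\rho<1$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between symmetric matrices refer to the semidefinite order. Constants in $O(\cdot)$ are absolute.

For a linear space $W$ of real symmetric $n\times n$ matrices let

$$F(W)=\{I-B:\ B\in W,\ \|B\|\le\rho\}.\tag{2.1}$$

We write $F$ when $W$ consists of all symmetric matrices. Condition numbers in $F$ are at most $M=(1+\rho)/(1-\rho)$. For a given $p\ge0$, the *error* of a vector $x$ is

$$\|A^p(x-\alpha)\|\,/\,\|A^p\alpha\|,\qquad \alpha=A^{-1}b,\quad\|b\|=1.\tag{2.2}$$

The values $p=0,\frac12,1$ give the relative error, the relative energy error and the residual.

Let $L\ge n$. An *algorithm of type* $(s,k,L)$ proceeds as follows.

(i) Without knowing $b$, it evaluates $s$ linear functionals of $A$. Each may depend on the preceding values.

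(ii) It receives $b$ and performs $k$ *steps*. In a step it selects $L$ linear functionals, depending on $b$ and on all values obtained before that step, and evaluates them at $A$.

(iii) It returns a vector $x$.

All choices are deterministic but otherwise arbitrary. In particular, they need not be continuous or measurable. A multiplication $z\mapsto Az$ is a step with $L=n$.

Let $r(s,k,L)$ be the infimum, over these algorithms, of the supremum of (2.2) over $A\in F$ and $\|b\|=1$. For $\varepsilon\in(0,1]$, the *optimal index* $k(s,L,\varepsilon)$ is the least $k$ for which some algorithm of type $(s,k,L)$ has error less than $\varepsilon$ for every such $A$ and $b$.

The Chebyshev algorithm uses $k$ multiplications to produce $x$ with $\alpha-x=T_{k+1}(B/\rho)\,\alpha/T_{k+1}(1/\rho)$. Therefore

$$r(s,k,L)\le\frac1{T_{k+1}(1/\rho)},\qquad k(s,L,\varepsilon)\le q(\varepsilon)=\left\lfloor\frac{\operatorname{arccosh}(1/\varepsilon)}{\operatorname{arccosh}(1/\rho)}\right\rfloor.\tag{2.3}$$

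We shall need some facts about arrays $\mathcal A=(\mathcal A[x_1,x_2,x_3,x_4])$ whose indices take at most $n$ values each. Let $[\mathcal A]_{13}$ be the spectral norm of the matrix with rows indexed by $(x_1,x_3)$ and columns by the remaining indices. Define $[\mathcal A]_1$, $[\mathcal A]_{14}$, etc., in the same way. If $\mathcal A$ is symmetric in $x_1,x_2$, then $[\mathcal A]_1=[\mathcal A]_2$ and $[\mathcal A]_{13}=[\mathcal A]_{14}$.

For a family $E=(E_i)$ of real matrices put $E(\xi)=\sum_i\xi_iE_i$ and

$$\operatorname{row}E=\Big\|\sum E_iE_i^T\Big\|^{1/2},\quad \operatorname{col}E=\Big\|\sum E_i^TE_i\Big\|^{1/2},\quad \operatorname{fro}E=\max_{\|\xi\|=1}\|E(\xi)\|_F.$$

Let $\mathcal A=\sum_i E_i\otimes E_i'$ be the array with entries $\sum_iE_i[x_1,x_2]E_i'[x_3,x_4]$. Then

$$[\mathcal A]_{13}\le\min(\operatorname{col}E\,\operatorname{row}E',\ \operatorname{row}E\,\operatorname{col}E'),\tag{2.4}$$

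$$
\begin{aligned}
[\mathcal A]_1&\le\operatorname{row}E\,\operatorname{fro}E', & [\mathcal A]_2&\le\operatorname{col}E\,\operatorname{fro}E',\\
[\mathcal A]_3&\le\operatorname{fro}E\,\operatorname{row}E', & [\mathcal A]_4&\le\operatorname{fro}E\,\operatorname{col}E'.
\end{aligned}\tag{2.5}
$$

To see (2.4), note that $[\mathcal A]_{13}$ is the norm of the sum of the Kronecker products $(I\otimes E_i')(E_i\otimes I)$. This sum is a block row times a block column, with the factors in either order. For the first bound in (2.5), contract the first index with a unit vector $z$. The squared entries of the result sum to at most $(\operatorname{fro}E')^2\sum_i\|E_i^Tz\|^2$. The other three bounds are analogous.

For vectors $g,h$ let $\mathcal A(g,h)$ be the matrix with entries

$$\mathcal A(g,h)[x_1,x_2]=\sum_{x_3,x_4}\mathcal A[x_1,x_2,x_3,x_4]\,h[x_3]\,g[x_4].$$

If $\mathcal A$ is real and $g,h$ are independent standard Gaussian vectors, then

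$$\mathbb E\|\mathcal A(g,h)\|\le O(\ln n)\,\max\big([\mathcal A]_1,[\mathcal A]_2,[\mathcal A]_{13},[\mathcal A]_{14}\big).\tag{2.6}$$

This is the iterated noncommutative Khintchine inequality of Haagerup and Pisier [93]. In this form it is the second-order case of Theorem 2.4 in Bandeira et al. [24].

## 3. A BASIS FOR A SUBSPACE OF MATRICES

In Sections 3–5, $W$ is a space of symmetric $n\times n$ matrices of dimension $d$. We fix $\gamma,\delta\in(0,1)$ and set

$$\tau=4n^\gamma\delta^{-4/\gamma}.\tag{3.1}$$

We first normalize $W$ by maximizing a determinant. This device is familiar from Lewis [78] and from operator scaling (Gurvits [04]).

**Lemma 3.1**

There exist positive definite matrices $G,H$ and a basis $B_1,\dots,B_d$ of $W$ such that the matrices $E_i=H^{\gamma/2}B_iG^{(1-\gamma)/2}$ are orthonormal in the Frobenius inner product and

$$\sum_iE_i^TE_i=G-\tau I,\qquad\sum_iE_iE_i^T=H-\tau I.\tag{3.2}$$

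**Proof**

Take any basis $(B_i)$ of $W$. For positive definite $P,R$ let $\Gamma(P,R)$ be the Gram matrix of the family $(R^{1/2}B_iP^{1/2})$. Its entries are $\operatorname{tr}(B_iRB_jP)$. Consider the function

$$\ln\det\Gamma(P,R)+\tau\ln\det P+\tau\ln\det R-(1-\gamma)\operatorname{tr}P^{1/(1-\gamma)}-\gamma\operatorname{tr}R^{1/\gamma}.$$

The first term is at most $d\ln(\|P\|\|R\|)$ plus a constant. Hence the function tends to $-\infty$ when an eigenvalue of $P$ or $R$ tends to $0$ or $\infty$, and it attains its maximum.

A change of basis only adds a constant to the function, so we may assume that $\Gamma=I$ at the maximum. Differentiation in $P$ and $R$ gives

$$\sum_iB_iRB_i+\tau P^{-1}=P^{\gamma/(1-\gamma)},\qquad\sum_iB_iPB_i+\tau R^{-1}=R^{(1-\gamma)/\gamma}.$$

Multiply the first equation on both sides by $P^{1/2}$ and the second by $R^{1/2}$. We obtain (3.2) with $G=P^{1/(1-\gamma)}$ and $H=R^{1/\gamma}$. ∎

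Completing $(E_i)$ to an orthonormal basis of all matrices shows that the sums in (3.2) are at most $nI$. Since $\tau+n\le\tau n$,

$$\tau I\le G,H\le\tau nI,\qquad\operatorname{tr}G=\operatorname{tr}H=d+\tau n.\tag{3.3}$$

We have $B_i=H^{-\gamma/2}E_iG^{-(1-\gamma)/2}$. Define

$$C_i=H^{-(1-\gamma)/2}E_iG^{-\gamma/2},\qquad\mathcal T=\sum_iB_i\otimes C_i,\qquad\xi(g,h)=(h^TC_ig)_{i=1}^d.$$

Then $\mathcal T(g,h)=B(\xi(g,h))$ belongs to $W$ for all $g,h$.

From (3.2) we get $\sum B_i^TB_i\le\tau^{-\gamma}G^\gamma$ and $\sum C_iC_i^T\le\tau^{-\gamma}H^\gamma$. Using (3.3), the symmetry of the $B_i$ and the orthonormality of the $E_i$, we find

$$\operatorname{row}B,\ \operatorname{col}B,\ \operatorname{row}C,\ \operatorname{fro}(H^{1/2}C)\le n^{\gamma/2},\qquad\operatorname{fro}B,\ \operatorname{fro}C\le\tau^{-1/2}.\tag{3.4}$$

By (2.5) and (3.1),

$$[\mathcal T]_1,\ [\mathcal T]_2,\ [\mathcal T]_3\le n^{\gamma/2}\tau^{-1/2}\le\delta^2/2.\tag{3.5}$$

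Applying (2.6) directly to $\mathcal T$ would lose a factor $\ln n$ in the norm, and even a constant factor would change the rate of convergence. We therefore separate a main part whose norm can be estimated sharply.

**Lemma 3.2**

We have $[\mathcal T]_{13}\le1$. Moreover, there exist Frobenius-orthonormal families $(Y_a)$ and $(Z_a)$ of the same size, at most $n$, and a diagonal matrix $D$ such that

$$\operatorname{row}Y,\ \operatorname{col}Y,\ \operatorname{row}Z,\ \operatorname{col}Z\le\delta,\qquad\|D\|\le1+\delta,\tag{3.6}$$

$$\mathcal T(g,h)=Z_hDY_g^T+Y_gDZ_h^T+\mathcal R(g,h).\tag{3.7}$$

Here $Y_g$ and $Z_h$ are the matrices with columns $Y_ag$ and $Z_ah$. For independent standard Gaussian $g,h$, the remainder satisfies $\mathbb E\|\mathcal R(g,h)\|=O(\delta\ln n)$.

**Proof**

We interpolate between the two bounds in (2.4), in the spirit of Pisier [96]. For complex $z$ with $0\le\operatorname{Re}z\le1$ let

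$$\mathcal T_z=\sum_i\big(H^{-z/2}E_iG^{-(1-z)/2}\big)\otimes\big(H^{-(1-z)/2}E_iG^{-z/2}\big).$$

This function is bounded and analytic, and $\mathcal T_\gamma=\mathcal T$. Changing $\operatorname{Im}z$ applies a unitary matrix to each of the four indices, so our norms of $\mathcal T_z$ depend only on $\operatorname{Re}z$. From (2.4), (2.5) and (3.2),

$$
\begin{aligned}
[\mathcal T_z]_{13}&\le1, & [\mathcal T_z]_2,\ [\mathcal T_z]_3&\le\tau^{-1/2} &&\text{if }\operatorname{Re}z=0,\\
[\mathcal T_z]_{13}&\le1, & [\mathcal T_z]_1,\ [\mathcal T_z]_4&\le\tau^{-1/2} &&\text{if }\operatorname{Re}z=1.
\end{aligned}
$$

By the Poisson formula for the strip, the value at $\gamma$ of a bounded analytic function is the average of its boundary values with respect to a probability measure. This gives $[\mathcal T]_{13}\le1$.

Apply the same formula to $\delta^{1-z/\gamma}\mathcal T_z$. We get $\mathcal T=\mathcal A_0+\mathcal A_1$, where $\mathcal A_j$ is the real part of the integral over the line $\operatorname{Re}z=j$. Taking real parts does not increase the norms. Thus

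$$[\mathcal A_0]_{13}\le\delta,\qquad[\mathcal A_0]_2,\ [\mathcal A_0]_3\le\delta^2/2,\qquad[\mathcal A_1]_1,\ [\mathcal A_1]_4\le\delta^{1-1/\gamma}\tau^{-1/2}\le\delta^2.$$

Together with (3.5) and $\mathcal A_1=\mathcal T-\mathcal A_0$, this yields

$$[\mathcal A_1]_{13}\le1+\delta,\qquad[\mathcal A_1]_j\le\delta^2\quad(j=1,2,3,4).$$

Take the singular value decomposition

$$\mathcal A_1[x_1,x_2,x_3,x_4]=\sum_a\lambda_aZ_a[x_1,x_3]\,Y_a[x_2,x_4].$$

By orthonormality, the four norms $[\mathcal A_1]_j$ are exactly the row and column norms of the families $(\lambda_aZ_a)$ and $(\lambda_aY_a)$. Retain the terms with $\lambda_a>\delta$, call their sum $\mathcal S$, and put $D=\operatorname{diag}(\lambda_a)$. Then (3.6) holds. The number of retained terms is $\operatorname{tr}\sum Y_aY_a^T\le n$.

Let $\mathcal S'$ be $\mathcal S$ with $x_1$ and $x_2$ interchanged, and let $\mathcal R=\mathcal T-\mathcal S-\mathcal S'$. This gives (3.7). We have $[\mathcal T-\mathcal S]_{13}\le2\delta$. The norm $[\mathcal S']_{13}=[\mathcal S]_{14}$ is that of the sum of the Kronecker products of $\lambda_aZ_a$ and $Y_a^T$. By (2.4) it is at most $\operatorname{row}(\lambda Z)\operatorname{row}Y\le\delta^3$. Also $[\mathcal S]_1,[\mathcal S]_2\le\delta^2$.

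Since $\mathcal R$ is symmetric in $x_1,x_2$, its four norms in (2.6) are at most $3\delta$. The last assertion follows. ∎

## 4. RANDOM MATRICES FROM THE SUBSPACE

We now assume that

$$d\ge\tau n\delta^{-2}.\tag{4.1}$$

Define

$$\hat G=\Big(\frac G{d+\tau n}\Big)^{1/2},\qquad\hat H=\Big(\frac H{d+\tau n}\Big)^{1/2},\qquad w(g,h)=\frac{\hat Gg+\hat Hh}{\sqrt2}.$$

By (3.3),

$$\|\hat G\|_F=\|\hat H\|_F=1,\qquad\|\hat G\|,\ \|\hat H\|\le\delta.\tag{4.2}$$

The next lemma finds in $W$ a matrix of norm at most about one which has a prescribed approximate direct summand.

**Lemma 4.1**

Assume (4.1). Let $J$ be a symmetric $m\times m$ matrix with $\|J\|\le1$. For independent standard Gaussian vectors $g_1,h_1,\dots,g_m,h_m$ put

$$X=\sum_{j,l}J_{jl}\,\mathcal T(g_j,h_l),\qquad V=[w(g_1,h_1),\dots,w(g_m,h_m)].\tag{4.3}$$

Then

$$\mathbb E\big[(\|X\|-1)_++\|XV-VJ\|_F+\|V^TV-I\|_F\big]=O(m^3\delta\ln n).$$

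**Proof**

(i) We estimate $\|X\|$. Let $N=[Y_{g_1},\dots,Y_{g_m},Z_{h_1},\dots,Z_{h_m}]$. By (3.7),

$$X=N\begin{pmatrix}0&J\otimes D\\J\otimes D&0\end{pmatrix}N^T+\sum_{j,l}J_{jl}\mathcal R(g_j,h_l).$$

The middle factor has norm at most $1+\delta$. It therefore suffices to show that each of the $4m^2$ blocks of $N^TN-I$ has expected norm $O(\delta\ln n)$.

An off-diagonal block has the form $\mathcal K(g,h)$ with independent $g,h$, where

$$\mathcal K[a,a',x_3,x_4]=(P_a^TP'_{a'})[x_3,x_4]$$

and each of $P,P'$ is one of the families $Y,Z$. For a unit vector $\zeta$ we have $\|P(\zeta)\|_F=1$, and so $\sum_{a'}\|P(\zeta)^TP'_{a'}\|_F^2\le(\operatorname{row}P')^2$. Hence $[\mathcal K]_1\le\delta$, and likewise $[\mathcal K]_2\le\delta$.

The bilinear forms which define $[\mathcal K]_{13}$ and $[\mathcal K]_{14}$ are

$$\sum_{a,a'}(P_au_a,\ P'_{a'}v_{a'})\qquad\text{and}\qquad\sum_{a,a'}(P_av_{a'},\ P'_{a'}u_a),$$

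where $\sum\|u_a\|^2=\sum\|v_{a'}\|^2=1$. By the Cauchy–Schwarz inequality they are bounded by $\operatorname{row}P\operatorname{row}P'$ and $\operatorname{col}P\operatorname{col}P'$, respectively. Both bounds are at most $\delta^2$, and (2.6) applies.

For a diagonal block let $g'$ be an independent copy of $g$, and put $u=(g+g')/\sqrt2$ and $v=(g-g')/\sqrt2$. Since $\mathbb E\,Y_{g'}^TY_{g'}=I$, Jensen's inequality gives

$$\mathbb E\|Y_g^TY_g-I\|\le\mathbb E\|Y_g^TY_g-Y_{g'}^TY_{g'}\|=\mathbb E\|Y_u^TY_v+Y_v^TY_u\|.$$

The vectors $u,v$ are independent and standard, so the preceding estimate applies. The same holds for $Z$.

(ii) We estimate $XV-VJ$. The operator $\Psi(P)=\sum_iB_iPC_i^T$ has norm $[\mathcal T]_{13}\le1$ with respect to the Frobenius norm. The definitions of $B_i$ and $C_i$ give

$$\operatorname{tr}\big(\hat H\,\Psi(\hat G)\big)=\frac{\sum_i\operatorname{tr}E_iE_i^T}{d+\tau n}=\frac d{d+\tau n}\ge1-\delta^2.$$

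Consequently

$$\|\Psi(\hat G)-\hat H\|_F^2\le2\delta^2,\qquad\|\Psi^*(\hat H)-\hat G\|_F^2\le2\delta^2.\tag{4.4}$$

If $g,h,f$ are independent and standard, then (3.5) and (4.2) give

$$\mathbb E\|\mathcal T(g,h)\hat Gf\|^2,\ \ \mathbb E\|\mathcal T(g,h)\hat Hf\|^2\le[\mathcal T]_2^2\le\delta^2.\tag{4.5}$$

The mean of $\mathcal T(g,h)\hat Gg$ over $g$ is $\Psi(\hat G)h$. The mean of $\mathcal T(g,h)\hat Hh$ over $h$ is $\Psi^*(\hat H)g$. For any matrix $P$,

$$\operatorname{Var}(g^TPg)\le2\|P\|_F^2=2\,\mathbb E(g^TPf)^2.$$

Apply this to each component and use (4.4) and (4.5). We obtain

$$\mathbb E\|\mathcal T(g,h)\hat Gg-\hat Hh\|^2\le4\delta^2,\qquad\mathbb E\|\mathcal T(g,h)\hat Hh-\hat Gg\|^2\le4\delta^2.\tag{4.6}$$

Write $w_i=w(g_i,h_i)$. By (4.5) and (4.6), the vector $\mathcal T(g_j,h_l)w_i$ differs from

$$\big(\mathbf 1_{i=j}\,\hat Hh_l+\mathbf 1_{i=l}\,\hat Gg_j\big)/\sqrt2$$

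by a vector of expected norm $O(\delta)$. Multiply by $J_{jl}$ and sum. Since $J$ is symmetric, $\mathbb E\|Xw_i-\sum_lJ_{li}w_l\|=O(m^2\delta)$ for every $i$.

(iii) The $w_i$ are independent centered Gaussian vectors. Their covariance has trace one and norm at most $\delta^2$. Thus every entry of $V^TV-I$ has mean square at most $2\delta^2$. This completes the proof. ∎

## 5. ADAPTIVE INFORMATION

Lemma 4.1 does not yet give a hard problem. A single multiplication may reveal much about all the vectors $g_j,h_j$, since they all influence the action of $X$ outside the range of $V$. We shall choose these vectors successively and modify each new term so that it does not affect earlier answers.

**Lemma 5.1**

There is an absolute constant $c_1$ with the following property. Let $m=k+2$, and let $J$ be a symmetric tridiagonal $m\times m$ matrix with $\|J\|\le1$. Let $L\ge n$, let $\nu,\gamma\in(0,1)$, and suppose that

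$$d=\dim W\ge Ln^{2\gamma}\Big(\frac{m\ln n}\nu\Big)^{c_1/\gamma}.\tag{5.1}$$

Consider a deterministic procedure which receives a unit vector $b$, performs $k$ steps of at most $2L$ functionals each on an unknown $S\in W$, and returns a vector $y$ with $\|y\|\le1$.

Then there exist a unit vector $b$, a matrix $S\in W$ with $\|S\|\le1$, and an $n\times m$ matrix $U$ with orthonormal columns such that

$$\|SU-UJ\|_F\le\nu,\qquad\|Ue_1-b\|\le\nu,\qquad|(y,Ue_m)|\le\nu.\tag{5.2}$$

Here $y$ is the output for $(S,b)$, and $e_1,\dots,e_m$ are the coordinate vectors.

**Proof**

Set $\sigma=\nu/(8m)$ and $\delta=\sigma/(c\,m^3\ln n)$, where $c$ is a sufficiently large absolute constant. If $c_1$ is large enough, (5.1) implies

$$d\ge4mLn^{2\gamma}\delta^{-6/\gamma}.\tag{5.3}$$

In particular (4.1) holds. The proof has four parts.

(i) *An auxiliary game.* Two players make the moves

$$\omega_1,\ Q_1,\ \omega_2,\ \dots,\ Q_k,\ \omega_{k+1},\ y,\ \omega_{k+2}$$

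in this order. We choose the triples $\omega_l=(g_l,f_l,f_l')\in\mathbb R^{3n}$. The opponent chooses the vector $y$ from the unit ball, and the $Q_t$ from the orthogonal projectors on $\mathbb R^d$ of rank at most $2mL$. Put $Q_{-1}=Q_0=Q_{k+1}=0$.

For such a projector $Q$, with an orthonormal basis $(\zeta_a)$ of its range, define

$$\Theta(Q)=\frac{n^\gamma}{\delta^2}\sum_aC(\zeta_a)C(\zeta_a)^T=\frac{n^\gamma}{\delta^2}\sum_{i,i'}Q_{ii'}C_iC_{i'}^T.$$

By (3.4) and (5.3),

$$\operatorname{tr}\big(\hat H^2\Theta(Q)\big)\le\frac{2mLn^{2\gamma}}{\delta^2d}\le\delta^2.\tag{5.4}$$

Let

$$K_l=\big(I+\Theta(Q_{l-2})+\Theta(Q_{l-1})\big)^{-1},\qquad h_l=K_l^{1/2}f_l,\qquad h_l^\pm=h_l\pm(I-K_l)^{1/2}f_l'.$$

The matrix $K_l$ damps the directions to which the opponent's projectors are sensitive. Define matrices in $W$ by

$$S_t=\sum_{j,l\le t}J_{jl}\,B\big((I-Q_{\max(j,l)-2})\,\xi(g_j,h_l)\big),\qquad t=1,\dots,m.\tag{5.5}$$

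Note that $S_t$ is determined as soon as $\omega_t$ has been played.

Let $X^\pm$ and $V^\pm$ be given by (4.3) with $h_l^\pm$ in place of $h_l$. Since $h_l=(h_l^++h_l^-)/2$,

$$S_m=\frac{X^++X^-}2-\Delta,\qquad\Delta=\sum_{j,l}J_{jl}\,B\big(Q_{\max(j,l)-2}\,\xi(g_j,h_l)\big).\tag{5.6}$$

Our loss in the game is

$$
\begin{aligned}
\Phi={}&\sum_\pm\Big[(\|X^\pm\|-1)_++\|X^\pm V^\pm-V^\pm J\|_F+\|(V^\pm)^TV^\pm-I\|_F\Big]\\
&+\|V^+-V^-\|_F+|(y,V^+e_m)|+\|\Delta\|.
\end{aligned}
$$

(ii) *Random play.* Suppose that the $\omega_l$ are independent standard Gaussian vectors, and that the opponent's moves are Borel functions of our preceding moves. We show that $\mathbb E\Phi\le\sigma$.

Given $\omega_1,\dots,\omega_{l-1}$, the matrix $K_l$ is fixed and $(g_l,h_l^+)$ is standard Gaussian. Hence the pairs $(g_l,h_l^+)$, $l=1,\dots,m$, are independent and standard. The same holds for the pairs $(g_l,h_l^-)$. By Lemma 4.1, the first line of $\Phi$ has mean $O(m^3\delta\ln n)$.

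We have $I-K_l\le\Theta(Q_{l-2})+\Theta(Q_{l-1})$. Thus (5.4) gives

$$\mathbb E\|(V^+-V^-)e_l\|^2=2\,\mathbb E\operatorname{tr}\big(\hat H^2(I-K_l)\big)\le4\delta^2.$$

Since $y$ is chosen before $\omega_m$, (4.2) gives $\mathbb E|(y,V^+e_m)|\le\delta$.

It remains to estimate $\Delta$. Take a pair $j,l$ with $|j-l|\le1$, and let $t=\max(j,l)-2$. Then

$$t<\min(j,l),\qquad t\in\{l-2,\ l-1\}.$$

This is where tridiagonality is used. Condition on the $\omega_i$ with $i\le t$. This fixes $Q=Q_t$ and $K=(I+\Theta(Q))^{-1}$, while $g_j$ remains standard Gaussian.

Given also $\omega_1,\dots,\omega_{l-1}$ and $g_j$, the vector $h_l$ is centered Gaussian with covariance $K_l\le K$. Add to it a conditionally independent centered Gaussian vector with covariance $K-K_l$. Jensen's inequality then gives, under the first conditioning,

$$\mathbb E\|B(Q\,\xi(g_j,h_l))\|\le\mathbb E\|B(Q\,\xi(g,K^{1/2}f))\|=\mathbb E\|\mathcal A(g,f)\|.$$

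Here $g,f$ are independent and standard, and

$$\mathcal A=\sum_aB(\zeta_a)\otimes K^{1/2}C(\zeta_a).$$

Completing $(\zeta_a)$ to an orthonormal basis shows that $\sum_aB(\zeta_a)^2\le\sum_iB_i^2\le n^\gamma I$. Since $K^{1/2}\Theta(Q)K^{1/2}\le I$, the family $(K^{1/2}C(\zeta_a))$ has row norm at most $\delta n^{-\gamma/2}$. Hence $[\mathcal A]_{13}=[\mathcal A]_{14}\le\delta$ by (2.4). Also $[\mathcal A]_1=[\mathcal A]_2\le n^{\gamma/2}\tau^{-1/2}\le\delta$ by (2.5).

From (2.6) we conclude that $\mathbb E\|\Delta\|=O(m\delta\ln n)$. Altogether $\mathbb E\Phi=O(m^3\delta\ln n)$, which is at most $\sigma$ by the choice of $c$.

(iii) *Play against an arbitrary opponent.* The function $\Phi$ is continuous in all moves. It is bounded by a polynomial in the norms of the $\omega_l$, and the opponent's moves range over compact sets.

Define the value of a position by backward induction from $\Phi$. Take the Gaussian mean over each of our moves and the maximum over each move of the opponent. By dominated convergence and compactness, all these values are continuous and polynomially bounded. Let $\Phi_0$ be the initial value.

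For $\theta>0$, let the opponent always choose, from a fixed dense sequence of moves, the first which comes within $\theta$ of the maximum. This strategy is Borel and gives $\mathbb E\Phi\ge\Phi_0-m\theta$. By (ii), $\Phi_0\le\sigma$.

No move of the opponent increases the value. At each of our turns there is a move which does not increase it, since a function cannot exceed its mean everywhere. Thus we can ensure $\Phi\le\sigma$ against every opponent.

(iv) *Answering the procedure.* Extend the procedure arbitrarily to all sequences of answers. Identify functionals on $W$ with vectors in $\mathbb R^d$ through $\xi\mapsto B(\xi)$. We play the strategy of (iii).

After $\omega_1$, give the procedure the vector $b=V^+e_1/\|V^+e_1\|$. This depends only on $\omega_1$, and the denominator is nonzero because $\Phi\le\sigma<1$ is assured. When the procedure has selected the functionals of step $t$, let $Q_t$ project onto the span of all functionals of steps $1,\dots,t$. Play $\omega_{t+1}$ and answer with the values at $S_{t+1}/(1+\sigma)$. Take the output of the procedure as the move $y$, and play $\omega_m$.

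Put $S=S_m/(1+\sigma)$. The ranges of $Q_1,\dots,Q_k$ increase. By (5.5), the functionals of step $t$ therefore vanish at $S_m-S_{t+1}$. Hence every answer is correct for $S$. From (5.6) and $\Phi\le\sigma$ we get $\|S\|\le1$ and $\|S-S_m\|\le\sigma$.

Let $U=V^+((V^+)^TV^+)^{-1/2}$. Then $\|U-V^+\|_F\le\sigma$ and $\|U-V^-\|_F\le2\sigma$. It follows that $\|X^\pm U-UJ\|_F\le6\sigma$, and (5.6) gives

$$\|SU-UJ\|_F\le6\sigma+2\sqrt m\,\sigma\le\nu.$$

Finally, $\|Ue_1-b\|\le2\sigma$ and $|(y,Ue_m)|\le2\sigma$. This proves (5.2). ∎

## 6. OPTIMALITY OF THE CHEBYSHEV ALGORITHM

We now choose $J$. As in Section 5 of Traub and Woźniakowski [80], its eigenvalues are the extremal points of a Chebyshev polynomial. Let $m=k+2$ and

$$z_i=\cos\frac{i\pi}{k+1},\qquad i=0,\dots,k+1.$$

Let $\chi_i=\frac12$ for $i=0$ and $i=k+1$, and $\chi_i=1$ otherwise. Consider the probability measure on the points $z_i$ whose weights $\mu_i$ are proportional to $\chi_i(1-\rho z_i)^{1-2p}$. Let $J$ be its Jacobi matrix.

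Thus $J$ is symmetric and tridiagonal with eigenvalues $z_i$, and $\|f(J)e_1\|^2=\sum\mu_if(z_i)^2$ for every $f$. Moreover $e_j=P_j(J)e_1$ for a polynomial $P_j$ of degree $j-1$. Put $A_J=I-\rho J$. We recall the classical extremal property of this matrix.

**Lemma 6.1**

If $P$ is a polynomial of degree at most $k+1$ with $P(1/\rho)=1$, then

$$\|A_J^{p-1}P(J)e_1\|\ge\|A_J^{p-1}e_1\|\,/\,T_{k+1}(1/\rho).$$

**Proof**

Let $\pi_i$ be proportional to $\chi_i/(1-\rho z_i)$, with $\sum\pi_i=1$. The squared ratio of the two norms is $\sum\pi_iP(z_i)^2$. For every polynomial $R$ of degree at most $k+1$, the barycentric interpolation formula at the points $z_i$ reads

$$R(1/\rho)=\sum(-1)^i\pi_iR(z_i)\Big/\sum(-1)^i\pi_i.$$

Taking $R=T_{k+1}$ shows that the denominator is $1/T_{k+1}(1/\rho)$. Now take $R=P$ and apply the Cauchy–Schwarz inequality. ∎

The Chebyshev error may be exponentially smaller than the tolerance $\nu$ of Lemma 5.1. In the next proof we therefore keep all perturbation errors relative.

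**Theorem 6.1**

There is an absolute constant $c_0$ with the following property. Let $L\ge n\ge3$, $k\ge0$, $p\ge0$ and $\rho,\eta,\gamma\in(0,1)$. Let $W$ be any space of symmetric $n\times n$ matrices whose dimension $d$ satisfies

$$d\ge Ln^{2\gamma}\Lambda^{c_0/\gamma},\qquad\Lambda=\frac{(k+2)M^{1+p}\ln n}\eta.\tag{6.1}$$

Then for every deterministic algorithm of type $(0,k,L)$ there exist $A\in F(W)$ and a unit vector $b$ for which the error (2.2) is at least

$$(1-\eta)/T_{k+1}(1/\rho).$$

**Proof**

Let $\Omega=mM^{1+p}\ge2$. We write $u\lesssim v$ if $u\le\Omega^cv$ for an absolute constant $c$. The number $\nu\in(0,1)$ will be chosen at the end.

(i) We define a procedure for Lemma 5.1. It runs the algorithm on $A=I-\rho S$. In step $t$ it also evaluates the $n$ components of $S(S^{t-1}b)$. After $k$ steps it knows the output $x$ and the space spanned by $b,Sb,\dots,S^kb$. It writes

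$$x=R(S)b+x',\qquad\deg R\le k,$$

where $x'$ is orthogonal to this space. It returns $y=x'/\|x'\|$, or $y=0$ if $x'=0$. Let $S,b,U$ be given by Lemma 5.1.

(ii) Expansion in eigenvectors of $S$ and $J$ shows that every smooth function $f$ on $[-1,1]$ satisfies

$$\|f(S)U-Uf(J)\|_F\le\max|f'|\;\|SU-UJ\|_F\le\nu\max|f'|.\tag{6.2}$$

Let $P$ have degree at most $k+1$. Since $\mu_i\ge M^{-|1-2p|}/(2m)\ge\Omega^{-2}$, we have $\max_i|P(z_i)|\le\Omega\|P(J)e_1\|$. By discrete orthogonality, each Chebyshev coefficient of $P$ has modulus at most $2\max_i|P(z_i)|$. On $[-1,1]$ we have $|T_j|\le1$ and $|T_j'|\le j^2$. Hence

$$\max|P|+\max|P'|\lesssim\|P(J)e_1\|.$$

From (5.2) and (6.2) we get

$$\|P(S)b-UP(J)e_1\|\lesssim\nu\|P(J)e_1\|.\tag{6.3}$$

For $j\le k+1$ the vector $x'$ is orthogonal to $P_j(S)b$. Thus (6.3) gives $|(x',Ue_j)|\lesssim\nu\|x'\|$. For $j=m$ the same bound follows from (5.2). Therefore

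$$\|U^Tx'\|\lesssim\nu\|x'\|.\tag{6.4}$$

For $\theta=p-1$ and $\theta=p$, the function $(1-\rho z)^\theta$, its reciprocal and its derivative are all $\lesssim1$ in modulus on $[-1,1]$. Here we use $|\theta|\rho\le M^{1+p}$. Combining this with (6.2)–(6.4), we find

$$\|A^{p-1}P(S)b-UA_J^{p-1}P(J)e_1\|\lesssim\nu\|A_J^{p-1}P(J)e_1\|,\tag{6.5}$$

$$\|U^TA^px'\|\lesssim\nu\|A^px'\|.\tag{6.6}$$

(iii) Now take $P(z)=1-(1-\rho z)R(z)$, so that $P(1/\rho)=1$. Put

$$u=A_J^{p-1}P(J)e_1,\qquad v=A^p(\alpha-x)=A^{p-1}P(S)b-A^px'.$$

By (6.5), $\|A^px'\|\lesssim\|u\|+\|v\|$. Hence (6.5) and (6.6) give

$$\|U^Tv-u\|\le\kappa(\|u\|+\|v\|),\qquad\kappa=\Omega^c\nu,$$

for an absolute constant $c$. If $c$ is large enough, (6.5) for the constant polynomial also gives

$$\|A^p\alpha\|=\|A^{p-1}b\|\le(1+\kappa)\|A_J^{p-1}e_1\|.$$

Choose $\nu=\eta/(3\Omega^c)$. Then $\|v\|\ge\|u\|(1-\kappa)/(1+\kappa)$, and Lemma 6.1 yields

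$$\frac{\|v\|}{\|A^p\alpha\|}\ge\frac{1-\kappa}{(1+\kappa)^2}\cdot\frac1{T_{k+1}(1/\rho)}\ge\frac{1-\eta}{T_{k+1}(1/\rho)}.$$

For this $\nu$, the number $(m\ln n)/\nu$ is bounded by an absolute power of $\Lambda$. Thus (6.1) implies (5.1) if $c_0$ is large enough. ∎

We can now combine preprocessing with iteration.

**Theorem 6.2**

Let the parameters be as in Theorem 6.1, and suppose that $d=n(n+1)/2-s$ satisfies (6.1). Then every deterministic algorithm of type $(s,k,L)$ has error at least $(1-\eta)/T_{k+1}(1/\rho)$ for some $A\in F$ and some unit vector $b$. Consequently

$$\frac{1-\eta}{T_{k+1}(1/\rho)}\le r(s,k,L)\le\frac1{T_{k+1}(1/\rho)}.$$

**Proof**

As in Theorem 10.1 of Traub and Woźniakowski [80], run the first phase on $A=I$. The common kernel of its functionals contains a space $W$ of symmetric matrices of dimension $d$. By induction, every matrix of $F(W)$ leads to the same functionals and the same values. On $F(W)$ the algorithm therefore acts as one of type $(0,k,L)$. Apply Theorem 6.1 and (2.3). ∎

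**Corollary 6.1**

Let $d=n(n+1)/2-s$ and $L\ge n$, and fix $p\ge0$.

(i) There is an absolute constant $c$ with the following property. For fixed $\rho$ and $k$, all sufficiently large $n$, and $d\ge L\exp(c\sqrt{\ln n\,\ln\ln n})$,

$$1-\frac1{\ln n}\le r(s,k,L)\,T_{k+1}(1/\rho)\le1.$$

(ii) Fix $\rho$ and an $\varepsilon$ which is not one of the numbers $1/T_j(1/\rho)$. For all sufficiently large $n$ and $d$ as in (i),

$$k(s,L,\varepsilon)=q(\varepsilon).$$

(iii) For each $\beta\in(0,1)$ there is a number $a=a(\beta,p)>0$ with the following property. If $n$ is sufficiently large, $d\ge Ln^\beta$, $M\le n^a$ and $q(\varepsilon)\le n^a$, then

$$q(\varepsilon)-1\le k(s,L,\varepsilon)\le q(\varepsilon).$$

**Proof**

For (i), take $\eta=1/\ln n$ and $\gamma=\sqrt{\ln\ln n/\ln n}$. For large $n$ we have $\Lambda\le\ln^3n$, so $c=2+3c_0$ suffices.

Write $q=q(\varepsilon)$ and note that $\varepsilon\le1/T_q(1/\rho)$. In (ii) this inequality is strict. The case $q=0$ is trivial, and otherwise we apply (i) with $k=q-1$.

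In (iii) we may assume that $q\ge2$. Take $k=q-2$, $\gamma=\beta/4$ and $\eta=1-\rho\ge1/M$. Then (6.1) holds for small $a$ and large $n$. Every algorithm with $q-2$ steps therefore has, for some $A$ and $b$, an error of at least

$$\rho/T_{q-1}(1/\rho)\ge1/T_q(1/\rho)\ge\varepsilon.\qquad∎$$

**Remark 6.1**

The class $F$ is contained in the class of positive definite matrices with condition number at most $M$, so our lower bounds hold for that class as well. For $p=1$, the minimal residual algorithm needs at most $q(\varepsilon)+1$ multiplications there (Traub and Woźniakowski [80], Theorem 5.1). Under the assumptions of (iii), preprocessing saves at most two of them in the worst case. ∎

## 7. THE ROLE OF THE ASSUMPTIONS

We give three examples. The first shows that, for fixed $k\ge1$, the condition on $d$ in Corollary 6.1(i) is sharp to within a factor $n^{o(1)}$.

**Example 7.1**

Suppose that $d\le L$. Read $s$ entries of the upper triangle in the first phase, and the remaining $d$ entries in one step. Then $A$ is known, so $r(s,1,L)=0$.

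For $d\le n$ the step can be an ordinary multiplication. Read the entries outside the first row and column in advance, and then multiply by the first coordinate vector. More generally, for $k\le n$, if $d\le kn-k(k-1)/2$ then $k$ multiplications give the exact solution. ∎

The second example shows that the restriction to deterministic algorithms is essential when $d=o(n^2)$.

**Example 7.2**

Fix $A=I-B\in F$. Let $V$ be a uniformly distributed $n\times j$ matrix with orthonormal columns. Measure the orthogonal projection $\tilde A$ of $A$ onto the complement of

$$\{VXV^T:\ X=X^T,\ \operatorname{tr}X=0\}.$$

This leaves $d=j(j+1)/2-1$ dimensions unmeasured, and

$$\|A-\tilde A\|\le2\,\big\|V^TBV-n^{-1}(\operatorname{tr}B)I\big\|.$$

For a fixed unit vector $z\in\mathbb R^j$, concentration on the sphere shows that $(BVz,Vz)$ differs from $n^{-1}\operatorname{tr}B$ by more than $t$ with probability at most $2e^{-cnt^2}$. A union bound over a $\frac14$-net of at most $9^j$ points gives $\|A-\tilde A\|=O(\sqrt{j/n})$ with probability at least $1-e^{-j}$.

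Fix $\rho$ and $p$, and let $j\to\infty$ with $j=o(n)$. With probability tending to one, the error of $x=\tilde A^{-1}b$ tends to zero uniformly in $b$. No multiplication is used. ∎

The last example shows that without symmetry a fixed fraction of the data can remain unmeasured. It is a block form of elimination by scalar products; compare Rabin [72].

**Example 7.3**

Let $A$ be any nonsingular matrix of even order $n$. Let $A_1,A_2$ be its upper and lower halves, and split $b$ in the same way. In the first phase read $A_1$, choose a matrix $V$ whose columns form a basis of its kernel, and measure $A_2V$. This takes $3n^2/4$ functionals, and $A_2V$ is nonsingular.

Given $b$, find $x_0$ with $A_1x_0=b_1$. One multiplication supplies $A_2x_0$, and

$$\alpha=x_0+V(A_2V)^{-1}(b_2-A_2x_0).\qquad∎$$

## 8. OPEN PROBLEMS

For fixed $k\ge1$ and $\rho$, we have located the transition between $d=n$ and $d=n^{1+o(1)}$. The remaining factor comes from the interpolation in Lemma 3.2 and from the logarithm in (2.6). We do not believe that it is needed.

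**Conjecture 8.1**

For all $k,\rho,p$ and $\eta>0$ there is a constant $c$ such that $d\ge cn$ implies

$$r(s,k,n)\ge(1-\eta)/T_{k+1}(1/\rho).\qquad∎$$

Example 7.1 shows that $c$ must grow at least linearly with $k$. Our dependence on $k$ and $M$ is much worse, and we have made no attempt to minimize $c_0$.

The proof of Theorem 6.2 uses the fact that $F$ is a ball centered at a known matrix. The class of symmetric, possibly indefinite, matrices with bounded condition number is not convex. Does its optimal index also stay essentially unchanged until all but $n^{1+o(1)}$ dimensions have been measured?

Finally, consider the matrices $I-B$ with $\|B\|\le\rho$ and no symmetry. Successive approximation has error $\rho^{k+1}$ after $k$ multiplications. For $k\ge1$, Example 7.3 reduces this error to zero with $3n^2/4$ preliminary functionals. How many are needed to reduce it by a constant factor?
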